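\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb R}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\Bx}{\mathrm{Box}}

\begin{document}

\title{Bounded Witnesses for Constant-Rate Multi-Mode Systems among
Closed Convex Obstacles of Any Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A constant-rate multi-mode system moves a point by switching among finitely
many constant velocities. Krishna, Kumar, Somenzi, Touri, and Trivedi decide
its reach-avoid problem among closed polytopes by searching for a polygonal
witness. They bound the length of the witness by the size of a convex cover of
the free space. This bound grows with the number of facets, and among curved
obstacles no finite cover need exist. We prove that for $k$ modes and $m$
closed convex obstacles the length can be bounded in terms of $k$ and $m$
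alone. The shapes of the obstacles, the clearance, and the dimension play no
role. The bound is a tower of exponentials. Consequently, the problem is
decidable for closed convex semialgebraic obstacles, in polynomial time when
$k$, $m$, and the degree are fixed. The same bound applies to shortest paths:
under a polyhedral norm, any two points joined by a path of finite length
among $m$ open convex obstacles are joined by a shortest path with boundedly
many segments.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A planner for a vehicle with a fixed set of motion primitives has to do more
than find a path through the free space. The primitives may rule out some
directions, so a detour cannot always be undone. Constant-rate multi-mode
systems~\cite{ATW12} are a basic model of this situation. Every primitive is a
constant velocity, and the attainable displacements form a polyhedral cone.

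Krishna et al.~\cite{KKSTT17} showed that the reach-avoid problem for these
systems is undecidable for polyhedral obstacles that need not be closed, and
decidable for closed ones. In the manner of bounded model checking, their
algorithm looks for a \emph{witness} with $1,2,3,\ldots$ segments: an
obstacle-free polygonal path whose segments point into the cone. A negative
answer requires a bound at which the search may stop. Their bound is the
number of cells in a convex cover of the free space. They observe that the
algorithm is complete whenever that number can be bounded effectively, and
they close by asking for other termination criteria. The cell bound depends on
every facet of every obstacle, and it is infinite for a single disc in the
plane.

We show that the geometry of the obstacles is not needed for termination. For
$k$ modes and $m$ closed convex obstacles, a reachable target has a witness
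with at most $B(k,m)$ segments, where $B$ is computable
(Theorem~\ref{thm:main}). The obstacles may be curved or unbounded, may
overlap, and need not have a finite description. It follows that the algorithm
of~\cite{KKSTT17} decides reachability among balls, ellipsoids, and all other
closed convex semialgebraic obstacles (Corollary~\ref{cor:dec}). It also
follows that, under a polyhedral norm such as $\ell_1$ or $\ell_\infty$,
shortest paths among open convex obstacles can be chosen polygonal, with a
number of segments that is independent of the shapes
(Corollary~\ref{cor:norm}).

These results rest on a Ramsey-type theorem about convex sets
(Theorem~\ref{thm:shortcut}). Every long enough nondecreasing sequence of
points of $\Real^k$ outside $m$ convex sets contains two points that are joined
by a nondecreasing obstacle-free path with at most $2k$ segments. The sequence
need not lie on a free path. Our bound $B(k,m)$ is a tower of height $O(k)$,
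so it is not a practical stopping rule. Section~\ref{sec:lower} gives lower
bounds, which do not match it.

When all directions are available, motion planning among semialgebraic
obstacles is a connectivity problem and is decidable~\cite{SS83}. Bounds for
complements of convex sets that ignore shape are also known in the undirected
setting, for the number of components~\cite{Kov88} and for the size of a
finite complement~\cite{LM09}. Blondin et al.~\cite{BOS23} classify temporal
specifications of multi-mode systems over polyhedral zones. El Khadir et
al.~\cite{ELS20} optimize polygonal paths among curved moving obstacles, with
the number of segments given as input. Euclidean shortest paths behave
differently from ours. Among discs they contain circular arcs, and comparing
their lengths calls for transcendence theory~\cite{CCKPY05}. A Euclidean
relative of Corollary~\ref{cor:norm} is the universal bound of Lebedeva and
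Petrunin on the total curvature of shortest paths on a convex surface in
$\Real^3$~\cite{LP18}. Our proof uses an order-preserving version of P\'or's
universality theorem for vector sequences~\cite{Por18}; see also~\cite{BLN17}.
We prove the version that we need.

\section{Motivating Example}
\label{sec:motivation}

Consider the system in $\Real^3$ whose three modes are the unit coordinate
vectors, so that no coordinate can decrease. Take the closed convex obstacles
\[
\Oo_1=\{x: x(2)\ge 2x(1)^2\},\qquad
\Oo_2=\{x: x(1)x(3)\ge 2x(2)^2,\ x(1),x(3)\ge0\}.
\]
The source is $(1,1,1)$ and the target is $(T,T^2,T^3)$ for a large $T$. The
curve $(t,t^2,t^3)$ joins them safely, but following it is expensive. The chord
from parameter $t$ to a parameter $t'\ge 6t$ meets $\Oo_1$ where $x(1)=2t$.
Hence a safe inscribed polygon has at least $\log_6T$ segments.

Three segments suffice if we leave the curve:
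\[
(1,1,1)\ \to\ (T,T,T)\ \to\ (T,T^2,T^2)\ \to\ (T,T^2,T^3).
\]
To see why, use the ratios $r_1=x(1)$, $r_2=x(2)/x(1)$, and $r_3=x(3)/x(2)$.
In the positive orthant the obstacles read $r_2\ge2r_1$ and $r_3\ge2r_2$. The
path raises the ratios from $1$ to $T$ one at a time, and it keeps
$r_1\ge r_2\ge r_3$ throughout.

Convexity is essential. If we add the non-convex obstacle
$\{x: x(2)\le x(1)^2/2\}$, the curve remains safe. However, a segment between
free points with first coordinates $t\ge1$ and $t'\ge16t$ now meets $\Oo_1$
where $x(1)=2t$. Every witness then has at least $\log_{16}T$ segments.

The general proof follows this example. We show that every long nondecreasing
sequence has a subsequence along which all ratios grow rapidly, in suitable
coordinates. We then raise the ratios one at a time. Since the obstacles may
come arbitrarily close to the sequence, the direction of each segment must be
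chosen exactly. We take it from the other points of the sequence.

\section{Problem Formulation}
\label{sec:problem}

\noindent{\bf Order and Paths.}
The $i$-th coordinate of a vector $x$ is $x(i)$, and inequalities between
vectors are coordinatewise. A \emph{chain} is a sequence
$x_1\le\dots\le x_N$. A path is \emph{monotone} if every coordinate is
nondecreasing along it. Thus a polygonal path is monotone if and only if its
vertices form a chain.

\smallskip
\noindent{\bf Ramsey's Theorem.}
If the increasing $r$-tuples of a long enough sequence are colored with $c$
colors, then some subsequence of length $L$ is \emph{homogeneous}: all its
$r$-tuples have the same color. A tower of twos of height $O(r)$ topped by
$c+L$ is a sufficient length~\cite{ER52}.

\begin{definition}
A (constant-rate) multi-mode system (MMS) $\Hh$ with $k$ modes in dimension
$n$ is a list of rate vectors $R_1,\ldots,R_k\in\Real^n$. A \emph{schedule} is
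a finite sequence of pairs $(i,\tau)$ with $1\le i\le k$ and $\tau\ge0$. The
pair $(i,\tau)$ moves the current state $x$ along the segment to $x+\tau R_i$.
\end{definition}

Obstacles $\Oo_1,\ldots,\Oo_m\subseteq\Real^n$ determine the \emph{safety set}
$S=\Real^n\setminus\bigcup_i\Oo_i$. The problem $\Reach(\Hh,S,x_s,x_t)$ asks
whether some schedule leads from $x_s\in S$ to $x_t$ without leaving $S$. A
polyhedral workspace can be expressed by half-space obstacles.

For $t\in\Real^k$, let $\Phi(t)=x_s+\sum_i t(i)R_i$. If $t\ge0$, this is the
state after a total of $t(i)$ time units in each mode $i$.

\begin{definition}[Witness]
A witness of length $\ell$ is a chain $0=t_0\le t_1\le\dots\le t_\ell$ in
$\Real^k$ such that $\Phi(t_\ell)=x_t$ and every segment
$[\Phi(t_{j-1}),\Phi(t_j)]$ lies in $S$. Its \emph{total} is $t_\ell$.
\end{definition}

Witnesses are the solutions of the constraints in Algorithm~1
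of~\cite{KKSTT17}, written with cumulative times. They are turned into
schedules by the following result.

\begin{theorem}[\cite{ATW12}]
\label{thm:atw}
Let $x$ and $y$ lie in an open convex set $U$. Some schedule leads from $x$ to
$y$ inside $U$ if and only if $y-x$ is a nonnegative combination of the rate
vectors.
\end{theorem}

Every safe schedule gives a witness. Conversely, if the obstacles are closed,
each segment of a witness has an open convex neighborhood in $S$, and
Theorem~\ref{thm:atw} gives a safe schedule. The schedule may switch modes
many times along one segment; we bound only the number of segments.

\begin{theorem}
\label{thm:main}
There is a computable function $B(k,m)$, bounded by a tower of twos of height
$O(k)$ topped by $m$, with the following property. For an MMS with $k$ modes
in any dimension, and any $m$ convex obstacles, every witness can be replaced
by a witness of length at most $B(k,m)$ with the same total. In particular, if
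the obstacles are closed, then $\Reach(\Hh,S,x_s,x_t)$ holds if and only if
there is a witness of length at most $B(k,m)$.
\end{theorem}

Since the total is preserved, so are the duration and every cost that is
linear in the times spent in the modes.

\section{Short Witnesses}
\label{sec:short}

We derive Theorem~\ref{thm:main} from the following statement.

\begin{theorem}
\label{thm:shortcut}
For all $k,m\ge1$ there is a number $N(k,m)$ with the following property. If a
chain $x_1\le\dots\le x_N$ in $\Real^k$ with $N\ge N(k,m)$ avoids $m$ convex
sets, then for some $a<b$ there is a monotone polygonal path from $x_a$ to
$x_b$ that has at most $2k$ segments and avoids these sets. The number
$N(k,m)$ can be taken computable and at most a tower of twos of height $O(k)$
topped by $m$.
\end{theorem}

\subsection{Rapid Sequences}

Let $d\ge1$. For a vector $y=(y(0),\ldots,y(d))$ with positive coordinates, put
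\[
r_l(y)=y(l)/y(l-1)\quad(1\le l\le d),\qquad r(y)=(r_1(y),\ldots,r_d(y)).
\]
These ratios determine $y$ up to a positive factor.

\begin{definition}[Rapid Sequence]
A sequence $Y_1,\ldots,Y_L$ of positive vectors in $\Real^{d+1}$ is
\emph{$\lambda$-rapid} if $r(Y_{j+1})\ge\lambda\,r(Y_j)$ for all $j<L$. It is
\emph{rapid} if it is $10^d$-rapid. For $a\le b$, the set $\Bx(a,b)$ consists
of the positive vectors $y$ with $r(Y_a)\le r(y)\le r(Y_b)$.
\end{definition}

Subsequences of a rapid sequence are rapid. Keeping every $4d$-th term of a
$2$-rapid sequence gives a rapid one. We say that the term $p$
\emph{dominates} a linear form $f(y)=\sum_l f_l\,y(l)$ on a set if $f_p\neq0$
and
\[
9/10\ \le\ f(y)/(f_p\,y(p))\ \le\ 11/10
\]
throughout the set. In that case $f$ has constant nonzero sign there.

\begin{lemma}
\label{lem:dominate}
Let $Y_1,\ldots,Y_L$ be $\lambda$-rapid with $\lambda\ge10d$, and let $f$ be a
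nonzero linear form. There are at most $d(d+1)$ \emph{exceptional} indices such
that, whenever the interval $[a,b]$ contains none of them, some term dominates
$f$ on $\Bx(a,b)$.
\end{lemma}

\begin{proof}
For $p<q$ with $f_pf_q\ne0$, let $Q(y)=|f_q\,y(q)|/|f_p\,y(p)|$. This is a
constant multiple of $r_{p+1}(y)\cdots r_q(y)$. So $Q(Y_{j+1})\ge\lambda
Q(Y_j)$, and $Q(Y_a)\le Q\le Q(Y_b)$ on $\Bx(a,b)$. Declare exceptional the
last $j$ with $Q(Y_j)<1$ and the first $j$ with $Q(Y_j)\ge1$, where they exist.
If $[a,b]$ contains neither, then $Q\le1/\lambda$ on the whole box or
$Q\ge\lambda$ on the whole box. Do this for all pairs $p<q$. On a box without
exceptional indices, one term then exceeds each of the others in absolute
value by the factor $\lambda\ge10d$. \qed
\end{proof}

Given a chain $v_0\le\dots\le v_d$ in $\Real^k$, define for positive $y$
\[
\pi(y)=\frac{\sum_l y(l)\,v_l}{\sum_l y(l)}
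      =v_0+\sum_{p=1}^d\frac{\sum_{l\ge p}y(l)}{\sum_l y(l)}\,(v_p-v_{p-1}).
\]
This map sends segments onto segments, and the preimage of a convex set is
closed under sums and positive multiples. If $r(y)\le r(y')$, then
$y'(l)/y(l)$ is nondecreasing in $l$, so every coefficient in the last sum is
at least as large for $y'$ as for $y$. Hence
\begin{equation}
\label{eq:monotone}
r(y)\le r(y')\quad\Longrightarrow\quad\pi(y)\le\pi(y').
\end{equation}

Apart from the requirement that the $v_l$ form a chain, the next lemma is a
form of P\'or's theorem~\cite{Por18}.

\begin{lemma}
\label{lem:frame}
For all $k$ and $L$, every long enough chain of distinct points in $\Real^k$
has a subsequence of the form $\pi(Y_1),\ldots,\pi(Y_L)$, where $1\le d\le k$,
the map $\pi$ comes from a chain $v_0\le\dots\le v_d$, and $Y_1,\ldots,Y_L$ is
rapid.
\end{lemma}

\begin{proof}
Let $x_1,x_2,\ldots$ be the chain and put $X_j=(1,x_j)$. We pass to
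subsequences several times, and each can be made as long as we wish.

\smallskip
\noindent\emph{Step 1: positive determinants.}
Color each $(k+2)$-tuple by the largest $d$ for which its first $d+1$ vectors
$X_j$ are linearly independent. Then $1\le d\le k$. Take a homogeneous
subsequence and discard its last $k+1$ terms. Any $d+1$ of the remaining
vectors are independent and any $d+2$ are dependent, so they span a space $V$
of dimension $d+1$. By Ramsey's theorem and a choice of orientation of $V$, we
may assume that $\det(X_{j_0},\ldots,X_{j_d})>0$ whenever $j_0<\dots<j_d$.

\smallskip
\noindent\emph{Step 2: rapid coordinates.}
Fix $1\le l\le d$. Write an increasing $(d+3)$-tuple of indices as
$(P,p,a,b,q,F)$, where $P$ has $l-1$ entries and $F$ has $d-l$. Put
\[
[ij]=\det(X_P,X_i,X_j,X_F),\qquad
\chi_l=\frac{[pb]\,[aq]}{[pa]\,[bq]}.
\]
Consider five indices between $P$ and $F$. The images of their vectors in the
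plane $V/\mathrm{span}(X_P,X_F)$ have positive brackets in increasing order,
so they lie in an open half-plane. After positive rescaling, which does not
change $\chi_l$, they have coordinates $(1,t_1),\ldots,(1,t_5)$ with
$t_1<\dots<t_5$, and the brackets are proportional to the differences of the
$t_i$. The first four points give $\chi_l\ge(t_4-t_2)/(t_4-t_3)$, and the last
four give $\chi_l\ge(t_4-t_2)/(t_3-t_2)$. One of these numbers is at least $2$.

Color each $(d+3)$-tuple by the set of $l$ with $\chi_l\ge2$. By the above, on
a homogeneous subsequence of length at least $d+4$ we have $\chi_l\ge2$ for
all tuples and all $l$. Let $p_1<\dots<p_d$ be its first indices and
$q_d<\dots<q_1$ its last. For $0\le l\le d$ define
\[
\varphi_l(X)=\det(X_{p_1},\ldots,X_{p_l},X,X_{q_{d-l}},\ldots,X_{q_1}).
\]
For $p_d<j<q_d$, the values of these forms at $X_{p_1},\ldots,X_{p_d},X_j$ make
a triangular matrix with positive diagonal. So
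$\varphi=(\varphi_0,\ldots,\varphi_d)$ is an isomorphism from $V$ to
$\Real^{d+1}$. The vectors $Y_j=\varphi(X_j)$ with $p_d<j<q_d$ are positive.
For $a<b$ in this range, $r_l(Y_b)/r_l(Y_a)$ is the value of $\chi_l$ on
$(p_1,\ldots,p_l,a,b,q_{d-l+1},\ldots,q_1)$. Hence the $Y_j$ form a $2$-rapid
sequence, which we thin to a rapid one and renumber.

\smallskip
\noindent\emph{Step 3: the order.}
Write $\varphi^{-1}(y)=(h(y),g_1(y),\ldots,g_k(y))$ and $g=(g_1,\ldots,g_k)$.
By Lemma~\ref{lem:dominate}, we may restrict to a long interval on whose box
some term $q$ dominates $h$. There $h>0$, because $h(Y_j)=1$. Choose constants
$c_i$ such that $g_i'=g_i-c_ih$ has no term in $y(q)$. Restrict further to a
long interval $[a,b]$ on whose box every nonzero $g_i'$ has a dominating term.
We claim that for $y,y'\in\Bx(a,b)$,
\begin{equation}
\label{eq:coarse}
r(y')\ge2r(y)\quad\Longrightarrow\quad g(y)/h(y)\le g(y')/h(y').
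\end{equation}
If $g_i'=0$, then $g_i/h$ is constant. Otherwise some term $p\ne q$ dominates
$g_i'$, and $g_i'/h$ equals a constant times $y(p)/y(q)$, up to a factor in
$[9/11,11/9]$. From $y$ to $y'$, the quotient $y(p)/y(q)$ at least doubles if
$p>q$ and at least halves if $p<q$. Since $(11/9)^2<2$, the change in $g_i/h$
has the same nonzero sign for all such pairs $y,y'$. The pair $Y_a,Y_{a+1}$
shows that this sign is positive, because $x_a\le x_{a+1}$. This
proves~\eqref{eq:coarse}.

\smallskip
\noindent\emph{Step 4: the chain of vertices.}
For $0\le i\le d$, let $E_i\in\Bx(a,b)$ be the vector with $h(E_i)=1$ and
\[
r_l(E_i)=r_l(Y_{b-d+i})\ \text{ for } l\le i,\qquad
r_l(E_i)=r_l(Y_{a+i})\ \text{ for } l>i.
\]
Then $r(E_{i+1})\ge2r(E_i)$. By~\eqref{eq:coarse}, the points $v_i=g(E_i)$ form
a chain.

Fix $j$ with $a+d<j<b-d$. As a function of $l$, the quotient $E_i(l)/Y_j(l)$
grows up to $l=i$ and falls afterwards, by a factor of at least $10^d$ in each
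step. So the matrix
\[
A_{li}=\frac{E_i(l)/Y_j(l)}{E_i(i)/Y_j(i)}
\]
has unit diagonal, and its off-diagonal entries sum to at most $1/10$ in each
row. The system $Aw=(1,\ldots,1)$ therefore has a solution with
$|w(i)-1|\le1/9$ for all $i$. Put $Y_j'(i)=w(i)\,Y_j(i)/E_i(i)$. Then $Y'_j$ is
positive and $Y_j=\sum_iY_j'(i)E_i$. Applying $\varphi^{-1}$ gives
$x_j=\pi(Y_j')$. Moreover, $r_l(Y_j')$ equals $r_l(Y_j)$ times a constant
independent of $j$, up to a factor in $[4/5,5/4]$. So the $Y_j'$ form a
$2$-rapid sequence, and thinning it completes the proof. \qed
\end{proof}

\subsection{Ascents}

Fix a rapid sequence $Y_1,\ldots,Y_L$ and write $\rho_l(j)=r_l(Y_j)$. We attach
a polygonal path to each tuple of indices
\[
o_1<\dots<o_d<a<s_d<\dots<s_1.
\]
The path does not depend on the obstacles. Its $i$-th segment moves directly
away from a point derived from $Y_{o_i}$ until $r_i$ reaches $\rho_i(s_i)$.

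Put $Y_j^0=Y_j$. For $i=1,\ldots,d$ and $o_i<j<s_i$ we define positive vectors
\begin{equation}
\label{eq:push}
Y_j^i=Y_j^{i-1}-\tau_j^i\,Y_{o_i}^{i-1},\qquad\tau_j^i\ge0,
\end{equation}
that satisfy $r(Y_j^i)\ge r(Y_j^{i-1})$ and
\begin{equation}
\label{eq:invariant}
r_l(Y_j^i)=\rho_l(s_l)\ \text{ for } l\le i,\qquad
\rho_l(j)\le r_l(Y_j^i)\le2^i\rho_l(j)\ \text{ for } l>i.
\end{equation}
To see that this is possible, let $Y=Y_j^{i-1}$, and let $U$ be the multiple of
$Y_{o_i}^{i-1}$ with $U(0)=Y(0)$. Put $u_l=U(l)/Y(l)$. By~\eqref{eq:invariant}
for $i-1$, we have $u_0=\dots=u_{i-1}=1$, and
$u_l/u_{l-1}\le2^{i-1}/10^d\le1/2$ for $l\ge i$. For $0\le\tau<1$ the vector
$Y-\tau U$ is positive, and
\[
r_l(Y-\tau U)=r_l(Y)\cdot\frac{1-\tau u_l}{1-\tau u_{l-1}}.
\]
The last factor equals $1$ for $l<i$ and lies in $[1,2]$ for $l>i$. For $l=i$
it increases strictly from $1$ to $\infty$ with $\tau$. Since
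$r_i(Y)\le2^{i-1}\rho_i(j)\le\rho_i(s_i)$, exactly one $\tau$ gives
$r_i(Y-\tau U)=\rho_i(s_i)$. This defines $Y_j^i$. It depends only on $Y_j$ and
on the vectors with indices $o_1,s_1,\ldots,o_i,s_i$.

\begin{definition}[Ascent]
The ascent of $(o_1,\ldots,o_d,a,s_d,\ldots,s_1)$ is the polygonal path with
vertices $Y_a^0,Y_a^1,\ldots,Y_a^d$.
\end{definition}

The ascent starts at $Y_a$ and ends at a vector with ratios
$(\rho_1(s_1),\ldots,\rho_d(s_d))$. These final ratios do not depend on $a$ or
on the $o_i$.

Put $D=(d^2+d+1)(2d+1)$, and let $L_0=1$ and $L_{i+1}=DL_i+D+1$.

\begin{lemma}
\label{lem:one}
Let $K$ be a set of positive vectors that is closed under sums and positive
multiples. If $K$ contains no term of a rapid sequence of length $L\ge L_d$,
then some ascent of this sequence avoids $K$.
\end{lemma}

\begin{proof}
Suppose that every ascent meets $K$. Choose a point of $K$ on each of the
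finitely many ascents, and replace $K$ by the cone that these points generate.
By Farkas' lemma, every positive vector outside $K$ now has a linear form that
is positive on it and nonpositive on $K$.

We choose the pairs $(o_i,s_i)$ one at a time, together with sets
$\{1,\ldots,L\}=J_0\supseteq J_1\supseteq\cdots$. We maintain three
conditions: $J_i$ lies strictly between $o_i$ and $s_i$ for $i\ge1$; it has at
least $L_{d-i}$ elements; and for every $j\in J_i$ the path
$Y_j^0,\ldots,Y_j^i$ avoids $K$. If we reach $i=d$, then any $a\in J_d$ gives
an ascent that avoids $K$, a contradiction.

Suppose that $J_{i-1}$ is given, with $i\le d$. Let $I$ consist of its first
$D$ elements, let $s$ be its last element, and let $J'$ be the rest. Then
$|J'|\ge DL_{d-i}$. For each $j\in J'$ choose a linear form $f_j$ that is
positive at $Y_j^{i-1}$ and nonpositive on $K$.

\smallskip
\noindent\emph{Case 1: for some $o\in I$, at least $L_{d-i}$ indices $j\in J'$
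satisfy $f_j(Y_o^{i-1})\le0$.}
Put $o_i=o$ and $s_i=s$, and let $J_i$ be the set of these indices.
By~\eqref{eq:push}, $f_j(Y_j^i)\ge f_j(Y_j^{i-1})>0$ for $j\in J_i$. So the new
segment avoids $K$, and the construction continues.

\smallskip
\noindent\emph{Case 2: there is no such $o$.}
Each $o\in I$ then rules out fewer than $L_{d-i}$ indices of $J'$. So for some
$j\in J'$, the form $f=f_j$ satisfies
\[
f(Y_o^{i-1})>0\qquad\text{for all } o\in I.
\]
These vectors lie in the subspace $W$ given by $y(l)=\rho_l(s_l)\,y(l-1)$ for
$1\le l<i$. Use $y(i-1),\ldots,y(d)$ as coordinates on $W$. Apply
Lemma~\ref{lem:dominate} to the restriction of $f$ to $W$ and to the sequence
$Y_1,\ldots,Y_L$ truncated to these coordinates. By the choice of $D$, some
interval without exceptional indices contains $2d+1$ elements of $I$. Choose
the remaining indices $o_i<\dots<o_d<a<s_d<\dots<s_i$ among them.

By~\eqref{eq:invariant}, the vertices $Y_a^{i-1},\ldots,Y_a^d$ lie in $W$, and
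their ratios $r_l$ for $l\ge i$ lie between $\rho_l(a)$ and $\rho_l(s_i)$. So
$f$ has the same sign at all of them. The sign is positive because $a\in I$.
Hence the segments between these vertices avoid $K$. The earlier segments
avoid $K$ because $a\in J_{i-1}$. We have again found an ascent that avoids
$K$, a contradiction. \qed
\end{proof}

\subsection{Shortcuts}

Reverse both the order of the sequence $Y_1,\ldots,Y_L$ and the order of the
coordinates. This replaces $r_l$ by $1/r_{d+1-l}$, so the new sequence is again
rapid. A \emph{descent} is an ascent of the new sequence, written in the
original coordinates. In the original numbering it belongs to a tuple
\[
s_d<\dots<s_1<b<o_d'<\dots<o_1'.
\]
It starts at $Y_b$, its ratios do not increase, and its $i$-th segment lowers
$r_{d+1-i}$ to $\rho_{d+1-i}(s_{d+1-i})$. Its final ratios are therefore
$(\rho_1(s_1),\ldots,\rho_d(s_d))$, the same as for an ascent with these
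indices $s_l$. Lemma~\ref{lem:one} applies to descents as well.

\begin{proof}[of Theorem~\ref{thm:shortcut}]
If two points of the chain coincide, there is nothing to prove. Otherwise
Lemma~\ref{lem:frame} gives a long rapid sequence whose image under $\pi$ is a
subsequence of the chain. Let $K_1,\ldots,K_m$ be the preimages under $\pi$ of
the convex sets.

Color each increasing $(2d+1)$-tuple by a pair from $\{0,\ldots,m\}^2$. The
first entry is the least $i$ for which the ascent of the tuple meets $K_i$, or
$0$ if there is none. The second entry is defined in the same way from its
descent. Take a homogeneous subsequence of length $L_d$. By
Lemma~\ref{lem:one}, its color is $(0,0)$. Since $L_d\ge3d+2$, it contains
indices
\[
o_1<\dots<o_d<a<s_d<\dots<s_1<b<o_d'<\dots<o_1'.
\]
The ascent from $Y_a$ and the descent from $Y_b$ avoid every $K_i$. Their last
vertices have equal ratios, and hence the same image under $\pi$. Follow the
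image of the ascent, and then the image of the descent backwards. This path
leads from $\pi(Y_a)$ to $\pi(Y_b)$, has $2d\le2k$ segments, and avoids the
convex sets. It is monotone by~\eqref{eq:monotone}.

We have used Ramsey's theorem four times, on tuples of size at most $2k+2$ and
with at most $2^k(m+1)^2$ colors. All other steps cost factors polynomial in
$k$, and $L_d=2^{O(k\log(k+1))}$. This gives the stated bound. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $N=N(k,m)$ and $B(k,m)=(2k+1)N$. A witness is a monotone polygonal path in
$\Real^k$ that avoids the convex sets $\Phi^{-1}(\Oo_i)$. Among the witnesses
with a given total, take one of least length. If its length exceeds $B(k,m)$,
apply Theorem~\ref{thm:shortcut} to the vertices $t_{(2k+1)j}$ for
$1\le j\le N$. This replaces at least $2k+1$ segments by at most $2k$, a
contradiction. The last assertion follows from Theorem~\ref{thm:atw}, as
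explained in Section~\ref{sec:problem}. \qed
\end{proof}

\section{Decidability and Shortest Paths}
\label{sec:decidability}

\begin{corollary}
\label{cor:dec}
The problem $\Reach(\Hh,S,x_s,x_t)$ is decidable when the data are rational
and the obstacles are closed convex sets given by Boolean combinations of
polynomial inequalities. If the number of modes, the number of obstacles, and
the degree are fixed, it is decidable in polynomial time, with no restriction
on the dimension or the number of inequalities.
\end{corollary}

\begin{proof}
Let $B=B(k,m)$. By Theorem~\ref{thm:main}, the answer is positive if and only
if there are $0=t_0\le t_1\le\dots\le t_B$ in $\Real^k$ with $\Phi(t_B)=x_t$
and
\[
\forall\lambda\in[0,1]:\quad\bigwedge_{j=1}^{B}\ \bigwedge_{i=1}^{m}\
\Phi\bigl(\lambda t_{j-1}+(1-\lambda)t_j\bigr)\notin\Oo_i.
\]
This is a first-order sentence over the reals with $kB+1$ variables. Such
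sentences are decidable, in polynomial time when the number of variables and
the degree are fixed~\cite{BPR06}. \qed
\end{proof}

Thus Algorithm~1 of~\cite{KKSTT17} is complete for these obstacles when it is
run with the bound $B(k,m)$ and a decision procedure for real arithmetic.
Closedness is used only to turn a witness into a schedule. By the
undecidability theorem of~\cite{KKSTT17}, it cannot be dropped.

The corollary also covers teams of translating robots with compact convex
semialgebraic shapes $A_i$, such as discs, each driven by its own MMS. The
joint system is an MMS. Robot $i$ hits an obstacle $\Oo$ when its position
$x_i$ lies in $\Oo-A_i$, and it hits robot $j$ when $x_i-x_j\in A_j-A_i$. Both
conditions define closed convex sets in the joint state space.

\begin{corollary}
\label{cor:norm}
Measure length in $\Real^n$ by a norm whose unit ball is a polytope with $k$
vertices. If two points are joined by a path of finite length that avoids $m$
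open convex sets, then among all such paths there is a shortest one that is
polygonal with at most $B(k,m)$ segments.
\end{corollary}

\begin{proof}
Use the vertices of the unit ball as rate vectors. The norm of a vector is
then the least time in which the system can produce that displacement. Let
$\ell^*$ be the infimum of the lengths. For $\nu\ge1$, let $\Oo_i^\nu$ be the
convex set of points whose open ball of radius $1/\nu$ lies in the obstacle
$\Oo_i$.

Take an obstacle-free path of length at most $\ell^*+1/\nu$. It keeps distance
at least $1/\nu$ from each $\Oo_i^\nu$, so a fine inscribed polygon avoids
these sets. That polygon gives a witness of duration at most $\ell^*+1/\nu$.
By Theorem~\ref{thm:main}, some polygonal path with $B(k,m)$ segments and
length at most $\ell^*+1/\nu$ avoids every $\Oo_i^\nu$. As $\nu\to\infty$, a
subsequence of these paths converges to a polygonal path of length at most
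$\ell^*$. The limit avoids $\Oo_i$, since each point of $\Oo_i$ has a
neighborhood that lies in $\Oo_i^\nu$ for all large $\nu$. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

A reflected counter, as in the Gray code, shows that $B(k,m)$ grows at least
like $m^{k-2}$ for fixed $k\ge3$.

\begin{proposition}
\label{prop:counter}
For $n\ge2$ and $q\ge3$, there is a positive instance with $n+1$ modes and
$(n-1)q$ closed convex obstacles in which every witness has length at least
$(q-2)^{n-1}$.
\end{proposition}

\begin{proof}
Take $n+1$ rate vectors that positively span $\Real^n$. For $2\le i\le n$ and
$1\le j\le q$, take the obstacle $\{x: x(i)=j,\ x(i-1)\le q\}$ if $j$ is odd,
and $\{x: x(i)=j,\ x(i-1)\ge1\}$ if $j$ is even. Let $x_s=0$ and
$x_t=(0,\ldots,0,q+1)$. By induction on $i$, the first $i$ coordinates can be
moved to any values outside $\{1,\ldots,q\}$ while the others rest at such
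values: before $x(i)$ crosses a level $j$, move $x(i-1)$ to the required side.
So $x_t$ is reachable.

A \emph{sweep} of a coordinate is a passage from below $1$ to above $q$, or
back. During a sweep of $x(i)$ with $i\ge2$, the coordinate $x(i-1)$ makes
$q-1$ successive sweeps in alternating directions. So $x(2)$ makes
$(q-1)^{n-2}$ sweeps, and during each of them $x(1)$ changes direction at
least $q-2$ times. \qed
\end{proof}

The complement of $m$ compact convex sets in a fixed dimension has
polynomially many components~\cite{Kov88}. For monotone paths, exponentially
many comparable points can be cut off from one another. The construction uses
the stretched grid of Bukh, Matou\v{s}ek, and Nivasch~\cite{BMN11}.

\begin{proposition}
\label{prop:walls}
There are $m$ convex polytopes in $\Real^3$ and a chain of $2^m$ points outside
them such that no two of the points are joined by a monotone path that avoids
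the polytopes. Hence Theorem~\ref{thm:shortcut} requires $N(3,m)>2^m$.
\end{proposition}

\begin{proof}
Put $N=2^m$, $A=2^{N+2}$, and $C=4A^{2N}$. Let $x_j=(2^j,A^{2j},C^j)$ for
$1\le j\le N$. For $1\le i\le m$, split the indices into consecutive blocks of
length $2^i$. To a block $[a,b]$ whose first half ends at $e$, attach the wall
\[
\{x:\ x_a\le x\le x_b,\ x(2)=A^{2e+1}\}.
\]
Let $\Oo_i$ be the convex hull of the walls of the blocks of length $2^i$. A
monotone path between two points of the chain crosses the wall of the smallest
block that contains both indices.

It remains to separate each $x_j$ from each $\Oo_i$. Put $\xi_l=x(l)/x_j(l)$,
and consider the block of length $2^i$ that contains $j$. If $j$ is in its
first half, use the affine function $\xi_1-1/2-\xi_2/4$. It is positive at
$x_j$. It is negative on earlier walls, where $\xi_1\le1/2$, and on this wall
and later ones, where $\xi_2\ge A\ge4\xi_1$. If $j$ is in the second half, use
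$\xi_2-1/2-\xi_3/4$. It is positive at $x_j$. It is negative on this wall and
earlier ones, where $\xi_2\le1/2$, and on later walls, where
$\xi_3\ge C\ge4\xi_2$. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a constant-rate multi-mode system among closed convex obstacles, the
numbers of modes and obstacles alone bound the length of a shortest witness.
This makes the bounded search of~\cite{KKSTT17} complete for closed convex
semialgebraic obstacles. It also gives polygonal shortest paths among open
convex obstacles under polyhedral norms.

The true growth of the bound remains open. For fixed $k\ge3$, it lies between
order $m^{k-2}$ and a tower of height $O(k)$. Our proof uses only that the
vertices of a witness form an obstacle-free chain, and by
Proposition~\ref{prop:walls} Theorem~\ref{thm:shortcut} cannot yield less than
$2^m$. A polynomial bound, if one holds, would have to use the segments
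between the vertices as well.

\end{document}
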